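# Exact Certificates of Boundedness for a Convex Set Given by a Membership Oracle

Claude

*Autonomous unpublished manuscript*

In this paper we ask how many answers of a membership oracle are needed to prove, with no probability of error, that a convex set in $\mathbb R^n$ is bounded. Let

$$D_n=\frac{(n+1)(n+2)}2 .$$

We show that for every convex body there are at most $D_n+1$ points, labelled inside or outside, such that all convex sets with the same labels are bounded. This number does not depend on any condition measure. Every ellipsoid needs at least $D_n$ points, so the worst case is determined up to one point in every dimension. In the plane it is exactly seven.

For the corresponding question about functions we obtain the exact answer. If a convex function on $\mathbb R^n$ has a unique minimizer, then any strict global lower bound on it can be proved by $D_n+1$ comparisons of the form $f(x)\le s$ or $f(x)>s$. For a positive definite quadratic, no lower bound can be proved by fewer.

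Finally, the Euclidean ball still needs $D_n-1$ points when a concentric ball of one fifth the radius and an oracle for the recession cone are free. In contrast, $2n+2$ random points suffice if a small error probability is accepted.

*Key words:* convex sets; boundedness; membership oracle; certificate; recession cone; Steinitz's theorem

## 1. Introduction.

Let $K\subset\mathbb R^n$ be a convex set represented by a membership oracle. After finitely many calls, all that is known about $K$ is a pair of finite sets $(P,Q)$ with

$$P\subseteq K,\qquad Q\cap K=\emptyset. \tag{1}$$

We call such a pair a *certificate of boundedness* if every closed convex set that satisfies (1) is bounded. For a convex body $K$, let $N(K)$ be the least value of $|P|+|Q|$ over its certificates.

Our motivation comes from Belloni [3], who gave a randomized algorithm that tests boundedness by sampling from norm-induced densities. He observes that a separation oracle has a natural certificate, namely normal vectors that positively span the space. By Steinitz's theorem [14], at most $2n$ of them are needed. Seeing no reasonable analogue for membership oracles, he uses an estimated second moment matrix as a probabilistic certificate. It is natural to ask what the analogue of Steinitz's number is. We prove that

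$$D_n\ \le\ \max_K N(K)\ \le\ D_n+1. \tag{2}$$

The lower bound is a short dimension count, since $D_n$ is the dimension of the space of polynomials of degree at most two. The main content of (2) is that an arbitrary convex body needs at most one point more than this count demands of an ellipsoid.

The basic mechanism is classical. An outside point close to a flat simplex of inside points excludes nearly a half-space. Cones of this kind appear in the reduction of Yudin and Nemirovski presented in [5, Section 4.3] and in the method of Protasov [11]. Related devices are the finite differences of Lee, Sidford and Vempala [8] and the secant cones of Larson et al. [7]. Simulating each half-space of a Steinitz certificate in this way costs between $(n+1)^2$ and $2n(n+1)$ points. To reach (2) we use instead an induction that alternates between sets and functions. It spends $n+1$ points in dimension $n$, and uses each such group both to bound a set and to bound a function from below.

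Nearly quadratic lower bounds on the number of oracle calls made by algorithms were obtained recently. See Kerger [6] and Dorn et al. [4] for function values, and Vempala [15] for membership oracles. Vempala's bound for linear optimization is $\Omega(n^2/\log^2 n)$, and it matches the algorithm of [8] up to logarithmic factors. We emphasize that these results measure the cost of searching, whereas $N(K)$ is the length of the shortest proof when $K$ is known. For instance, the hard bodies of [15] are parallelepipeds, which have certificates of linear size (Example 3.1). Certificates built from first-order information are studied in [9]. We know of no earlier study of $N(K)$.

The paper is organized as follows. Section 2 describes the region that a set of answers leaves undecided. The main theorems and the plan of the induction are stated in Section 3. Sections 4 and 5 contain the two halves of the inductive step, and Section 6 contains the lower bounds. The proofs are assembled in Section 7.

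### 1.1 Preliminaries, definitions, and notation.

Throughout, $\|\cdot\|$ is the Euclidean norm and $B(x,r)$ is a closed Euclidean ball. We write $\mathbf{conv}$, $\mathbf{cone}$ and $\mathbf{int}$ for the convex hull, the convex conic hull and the interior. Note that $D_1=3$ and $D_n=D_{n-1}+n+1$.

A *convex body* is a compact convex set with nonempty interior. For a unit vector $u$, let $w_K(u)$ be the width of $K$ in the direction $u$, and let $F(K,u)$ be the face on which $\langle u,\cdot\rangle$ is maximal. A face of dimension $n-1$ is a *facet*.

A boundary point $b$ is *smooth* if it has only one outer unit normal $u$, which we then call a *smooth normal*. In that case, whenever $\langle u,d\rangle<0$, we have $b+\delta d\in K$ for all small $\delta>0$. A boundary point nearest to a given interior point is smooth. We also use Minkowski's inclusion $-K\subseteq nK$ for a body whose centroid is the origin. See [12, 13] for these standard facts.

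A *sample* is a pair $S=(P,Q)$ of finite sets, its *inside* and *outside* points. Its *size* is $|P|+|Q|$. A set *agrees* with $S$ if it contains $P$ and misses $Q$. The sample is *solid* if $\mathbf{conv}\,P$ has nonempty interior and misses $Q$.

A function agrees with a sample in $\mathbb R^n\times\mathbb R$ if its epigraph does. Thus an inside point $(x,s)$ is the comparison $f(x)\le s$, and an outside point is the comparison $f(x)>s$. A convex function is *coercive* if its sublevel sets are bounded. A sequence of half-spaces *converges* if its unit normals and offsets do.

## 2. The envelope of a sample.

**Definition 2.1** *The envelope of a sample $S=(P,Q)$ is*

$$E(S)=\{x\in\mathbb R^n:\ Q\cap\mathbf{int}\,\mathbf{conv}(P\cup\{x\})=\emptyset\}.$$

The envelope contains every convex set that agrees with $S$. It is also star-shaped, in the sense that

$$x\in E(S)\quad\Longrightarrow\quad \mathbf{conv}(P\cup\{x\})\subseteq E(S). \tag{3}$$

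The next lemma allows us to pass to limits.

**Lemma 2.1** *Let $S=(P,Q)$ be solid, and let $P_k$ be finite sets such that $\mathbf{dist}(p,\mathbf{conv}\,P_k)\to0$ for each $p\in P$.*

*(i) $E(S)$ is the closure of the union of the convex bodies that agree with $S$.*

*(ii) Let $x_k\in E(P_k,Q)$. If $x_k\to x$, then $x\in E(S)$. If $\|x_k\|\to\infty$ and $x_k/\|x_k\|\to d$, then $p+\mathbb R_+d\subseteq E(S)$ for all $p\in P$.*

*(iii) Let $H_k\supseteq P_k$ be closed half-spaces that converge to $H$, or let $H_k=H=\mathbb R^n$. If $E(S)\cap H$ lies in a bounded open set $U$, then so does $E(P_k,Q)\cap H_k$ for all large $k$.*

PROOF. A point interior to the convex hull of a finite set remains interior when that set is slightly perturbed. Hence $E(S)$ is closed, and the first claim of (ii) holds. For the second claim, take $p_k\in\mathbf{conv}\,P_k$ with $p_k\to p$, and fix $\lambda\ge0$. By (3), the points $p_k+\lambda(x_k-p_k)/\|x_k\|$ eventually lie in $E(P_k,Q)$. They converge to $p+\lambda d$.

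For (i), let $x\in E(S)$. Move $x$ slightly towards an interior point of $\mathbf{conv}\,P$, obtaining $x'$. Then $\mathbf{conv}(P\cup\{x'\})$ is contained in $\mathbf{conv}\,P\cup\mathbf{int}\,\mathbf{conv}(P\cup\{x\})$. It is therefore a convex body that agrees with $S$.

For (iii), take $p_k\to p\in P$ as above. Then $p\in E(S)\cap H$, so $p_k\in U$ for large $k$. If $E(P_k,Q)\cap H_k$ leaves $U$, then by (3) it meets $\partial U$. If this happened infinitely often, (ii) would give a point of $E(S)\cap H\cap\partial U$, which is empty. $\square$

**Definition 2.2** *A flat sequence at $(b,u)$, where $u$ is a unit vector, is a sequence of discs*

$$\Delta_k=\{b-\delta_ku+y:\ y\perp u,\ \|y\|\le\rho_k\},$$

*where the positive numbers $\delta_k$, $\rho_k$ and $\delta_k/\rho_k$ all tend to zero.*

For $n=1$ each disc is a point. The following lemma records the classical simulation of a half-space.

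**Lemma 2.2** *(i) If $b$ is a smooth point of $K$ with normal $u$, there is a flat sequence at $(b,u)$ in which each disc lies in the convex hull of $n$ points of $K$.*

*(ii) Let $\Delta_k$ be a flat sequence at $(b,u)$, and let $q_k=b+\delta_ku$. If unit vectors $a_k$ satisfy $\langle a_k,x-q_k\rangle\le0$ on $\Delta_k$, then $a_k\to u$.*

PROOF. (i) Choose $y_1,\dots,y_n\in u^\perp$ whose convex hull contains the unit ball of $u^\perp$. Choose $0<\delta_k\le k^{-2}$ such that $b+\delta_k(ky_i-u)\in K$ for all $i$, and put $\rho_k=k\delta_k$.

(ii) Let $a_k'$ be the component of $a_k$ orthogonal to $u$. The hypothesis says that $\rho_k\|a_k'\|\le2\delta_k\langle a_k,u\rangle$. $\square$

## 3. Certifying the boundedness of a convex set.

We can now state the main results.

**Theorem 3.1** *Let $K\subset\mathbb R^n$ be a convex body.*

*(i) $N(K)\le D_n+1$.*

*(ii) If $K$ is an ellipsoid, then $N(K)\ge D_n$. If $K$ is an ellipse in the plane, then $N(K)=7$.*

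*(iii) There is a number $\lambda_n>1$, depending only on $n$, with the following property. If the centroid of $K$ is the origin, the certificate $S=(P,Q)$ in (i) can be chosen with*

$$P\subseteq(1-1/\lambda_n)K,\qquad Q\cap(1+1/\lambda_n)K=\emptyset,\qquad E(S)\subseteq\lambda_nK .$$

**Theorem 3.2** *(i) Let $f:\mathbb R^n\to\mathbb R$ be convex, and suppose its set of minimizers is nonempty, bounded, and has empty interior. For every $\alpha<\min f$ there are at most $D_n+1$ comparisons, true for $f$, such that every convex function satisfying them is at least $\alpha$ on $\mathbb R^n$.*

*(ii) If $f$ is a quadratic with positive definite Hessian, then $D_n$ comparisons do not suffice for any real $\alpha$.*

Particular bodies can be much easier than ellipsoids.

**Example 3.1** Let $K$ be a polytope with $m$ facets, and let $P\subset K$ contain $n$ affinely independent points of each facet. Place an outside point just beyond the centre of each of these $m$ simplices. The normals that separate these points from an agreeing convex set are close to the facet normals, so they positively span $\mathbb R^n$. Thus $N(K)\le|P|+m$. For a simplex this gives $2n+2$. For a parallelepiped, two opposite vertices and their neighbours give $N(K)\le4n+2$.

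### 3.1 The induction.

We work with certificates from which one outside point has been withheld. That point can then be placed in two different ways.

**Definition 3.1** *A frame for a convex body $K$ in the direction $u$ consists of points $b\in F(K,u)$ and $c\in\mathbf{int}\,K$, a number $R$, a flat sequence $\Delta_k$ at $(b,u)$, and samples $(P_k,Q)$ with which $K$ agrees. They must satisfy two conditions.*

*(F1) $c\in P_k$ and $\Delta_k\subseteq\mathbf{conv}\,P_k$ for all $k$.*

*(F2) If closed half-spaces $H_k\supseteq P_k$ converge to $H=\{x:\langle u,x-b\rangle\le0\}$, then for all large $k$,*

$$E(P_k,Q)\cap H_k\subseteq\{x:\ \|x-c\|<R,\ \ \langle u,b-x\rangle<2w_K(u)\}.$$

*The size of the frame is the largest size of the samples $(P_k,Q)$.*

We prove the following three statements together.

**Frame$(n)$.** For every convex body $K\subset\mathbb R^n$ and every smooth normal $u$ of $K$, there is a frame of size at most $D_n$ in one of the directions $u$ and $-u$.

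**Set$(n)$.** Every convex body in $\mathbb R^n$ agrees with a solid sample of size at most $D_n+1$ whose envelope is bounded.

**Fun$(n)$.** Let $f:\mathbb R^n\to\mathbb R$ be convex and coercive, and let $\alpha<\min f$. There are $\beta>0$ and a sample in $\mathbb R^n\times(\alpha,\infty)$, with which $f$ agrees, such that:

- (a) every agreeing convex function $g:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ satisfies $g(x)\ge\alpha+\beta\|x\|$ for all $x$;
- (b) the size is at most $D_n+2$, and the projections of the inside points affinely span $\mathbb R^n$;
- (c) if the set of minimizers of $f$ has empty interior, then the size is at most $D_n+1$ and some inside point is interior to the epigraph of $f$.

## 4. From frames to sets and functions.

For a set, the withheld point is placed just outside the flat disc.

**Lemma 4.1** *Frame$(n)$ implies Set$(n)$.*

PROOF. Take a frame for $K$. Let $q_k=b+\delta_ku$ and $S_k=(P_k,Q\cup\{q_k\})$. The body $K$ agrees with $S_k$, which has size at most $D_n+1$. By (F1), $S_k$ is solid for large $k$.

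For each $k$ pick a convex body $L_k$ that agrees with $S_k$, choosing one that leaves $B(c,R)$ whenever this is possible. Let $H_k\supseteq L_k$ be a closed half-space with $q_k$ on its boundary. By Lemma 2.2(ii), $H_k\to H$. So (F2) gives $L_k\subseteq B(c,R)$ for large $k$. For such $k$ all agreeing bodies lie in $B(c,R)$, and Lemma 2.1(i) shows that $E(S_k)$ is bounded. $\square$

For a function, we take a frame for a thin sublevel set. The withheld point is placed just *inside* the flat disc, at a slightly lower level. It still bounds the sublevel set, and it also yields an affine minorant of controlled slope.

**Lemma 4.2** *Frame$(n)$ implies Fun$(n)$.*

PROOF. Assume $\min f=0$, so that $\alpha<0$, and write $K_t=\{f\le t\}$. To obtain (a), it suffices to find $c$, $R$ and $0\le s<t$ such that every agreeing $g$ satisfies

$$g(c)\le s,\qquad \{g\le t\}\subseteq\mathbf{int}\,B(c,R),\qquad g\ge\alpha/2. \tag{4}$$

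Indeed, convexity then gives $g(x)\ge s+(t-s)\|x-c\|/R$ for $\|x-c\|\ge R$. Together with $g\ge\alpha/2$, this yields a $\beta>0$ independent of $g$.

*Case 1: $K_0$ has nonempty interior.* By Lemma 4.1 we may apply Set$(n)$ to $K_0$, obtaining $(P,Q)$. Choose $c$, $r>0$ and $R$ with $B(c,r)\subseteq\mathbf{conv}\,P$ and $E(P,Q)\subseteq\mathbf{int}\,B(c,R)$. Let $s=0$ and $0<t<\min_Qf$. For a small $\eta>0$, use the comparisons

$$g(p)\le0\ \ (p\in P),\qquad g(q)>t\ \ (q\in Q),\qquad g(c)>-\eta .$$

There are at most $D_n+2$ of them. The convex set $\{g\le t\}$ agrees with $(P,Q)$, so it lies in $\mathbf{int}\,B(c,R)$. For $x$ in this set, the point $c-(r/R)(x-c)$ lies in $\mathbf{conv}\,P$, where $g\le0$. Hence

$$-\eta<g(c)\le \frac{r}{r+R}\,g(x),$$

and (4) holds when $\eta$ is small. Property (b) holds because $(P,Q)$ is solid.

*Case 2: $K_0$ has empty interior.* Let $\Lambda>0$ be a Lipschitz constant of $f$ on $K_1$. By compactness, the inradius $r_t$ of $K_t$ tends to zero as $t\downarrow0$. A boundary point of $K_t$ nearest to its centroid is smooth. By Minkowski's inclusion, its normal $u$ satisfies $w:=w_{K_t}(u)\le(n+1)r_t$. Fix $t\in(0,1)$ so small that

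$$6\Lambda w\le|\alpha|/2 .$$

Replacing $u$ by $-u$ if necessary, take a frame for $K_t$ in the direction $u$, of size at most $D_n$. We have $f(b)=t$ and $f(c)<t$. Fix $s\in(f(c),t)$ and put

$$y_k=b-2\delta_ku,\qquad t_k=t-3\Lambda\delta_k .$$

Since $\delta_k/\rho_k\to0$, the point $y_k$ is interior to $\mathbf{conv}(\Delta_k\cup\{c\})$ for large $k$. We consider only such $k$, with also $t_k>0$. Then $f(y_k)\ge t-2\Lambda\delta_k>t_k$. So $f$ satisfies the comparisons

$$g(c)\le s,\quad g(p)\le t\ \ (p\in P_k\setminus\{c\}),\quad g(q)>t\ \ (q\in Q),\quad g(y_k)>t_k. \tag{5}$$

There are at most $D_n+1$ of them, and they have properties (b) and (c).

For each $k$ pick a convex $g_k$ that satisfies (5), choosing one that violates (4) whenever this is possible. It is finite near $y_k$, so it has a subgradient $a_k$ there, and

$$g_k(x)\ge t_k+\langle a_k,x-y_k\rangle\quad\text{for all }x. \tag{6}$$

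Write $a_k=\gamma_ku+a_k'$ with $a_k'\perp u$. We have $g_k\le t$ on $\Delta_k$ and $g_k(c)\le s$, so (6) gives

$$\gamma_k\delta_k+\rho_k\|a_k'\|\le3\Lambda\delta_k,\qquad t_k-s\le\langle a_k,y_k-c\rangle .$$

The first inequality shows that $\gamma_k\le3\Lambda$ and $\|a_k'\|\le(3\Lambda-\gamma_k)\delta_k/\rho_k$. Put $h=\langle u,b-c\rangle>0$ and $\kappa_k=\|b-c\|\delta_k/\rho_k$. The second inequality then implies

$$t_k-s\le\gamma_k(h-2\delta_k-\kappa_k)+3\Lambda\kappa_k .$$

Therefore $\liminf\gamma_k\ge(t-s)/h>0$, and $a_k'\to0$.

It follows that the half-spaces $H_k=\{x:\langle a_k,x-y_k\rangle\le3\Lambda\delta_k\}$ converge to $H$. By (6), $H_k$ contains $L_k=\{g_k\le t\}$, which is a convex set that agrees with $(P_k,Q)$. By (F2), for large $k$ every $x\in L_k$ satisfies $\|x-c\|<R$ and $\langle u,b-x\rangle<2w$. Using (6) again, uniformly on $L_k$ and for large $k$,

$$g_k(x)\ge t-6\Lambda w-o(1)\ge\alpha/2 .$$

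Outside $L_k$ we have $g_k>t$. Thus $g_k$ satisfies (4) for large $k$. By the choice of $g_k$, so does every convex function that satisfies (5). $\square$

## 5. From functions to frames.

### 5.1 Certifying a cap.

A projective map turns a cap of a convex body into an epigraph in one variable fewer.

**Lemma 5.1** *Let $n\ge2$ and assume Fun$(n-1)$. Let $K\subset\mathbb R^n$ be a convex body and $e$ a unit vector. Let $o$ be either an interior point of $K$ or a smooth point with normal $-e$, and put $h=\max_{x\in K}\langle e,x-o\rangle$.*

*Then $K$ agrees with a solid sample $S=(P\cup\{o\},Q)$, with $|P|+|Q|\le D_{n-1}+2$, such that the set*

$$E(S)\cap\{x:\langle e,x-o\rangle\ge0\}$$

*is bounded and lies in $\{x:\langle e,x-o\rangle\le3h/2\}$. If $F(K,e)$ is not a facet, we may require that $|P|+|Q|\le D_{n-1}+1$ and that $P$ contain an interior point of $K$.*

PROOF. Take $o=0$ and $e=e_n$, and write points as $(y,z)\in\mathbb R^{n-1}\times\mathbb R$. The map $\pi(x,s)=(x,1)/s$ is a homeomorphism of the open upper half-space. For a convex body $L$ containing $0$, define

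$$g_L(x)=\inf\{s>0:\ (x,1)/s\in L\}\in(0,+\infty].$$

This is the gauge of $L$ restricted to a hyperplane, so it is convex. The map $\pi$ takes its epigraph onto $L\cap\{z>0\}$.

The function $f=g_K$ is finite by the assumption on $o$, and it is coercive because $K$ is bounded. Its minimum is $1/h$, and its set of minimizers is a scaled copy of $F(K,e)$. Apply Fun$(n-1)$ with $\alpha=2/(3h)$, and let $(P,Q)$ be the image of the resulting sample under $\pi$. Property (b) shows that $S$ is solid. Properties (b) and (c) give the sizes and the interior point.

If a convex body $L$ agrees with $S$, then (a) applies to $g_L$. For $(y,z)\in L$ with $z>0$ we have $g_L(y/z)\le1/z$, and hence

$$\alpha z+\beta\|y\|\le1 .$$

By Lemma 2.1(i), this inequality holds on $E(S)\cap\{z>0\}$. By (3) and continuity, it also holds on $E(S)\cap\{z=0\}$. $\square$

### 5.2 Frames when one of the two faces is not a facet.

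**Lemma 5.2** *Let $n\ge2$ and assume Fun$(n-1)$. Let $u$ be a smooth normal of a convex body $K\subset\mathbb R^n$ such that $F(K,u)$ and $F(K,-u)$ are not both facets. Then $K$ has a frame of size at most $D_n$ in one of the directions $\pm u$.*

PROOF. If $F(K,-u)$ is a facet, then $-u$ is a smooth normal, and we replace $u$ by $-u$. So we may assume that $F(K,-u)$ is not a facet.

Let $b$ be a smooth point with normal $u$. Apply Lemma 5.1 with $o=b$ and $e=-u$, so that $h=w_K(u)$. Let $c\in P$ be interior to $K$. Let $P_k$ consist of $P$ and the $n$ points given by Lemma 2.2(i). The size of $(P_k,Q)$ is at most $D_{n-1}+1+n=D_n$, and (F1) holds. Since $\mathbf{dist}(b,\mathbf{conv}\,P_k)\to0$, Lemma 2.1(iii) gives (F2) for a suitable $R$. $\square$

### 5.3 Frames between two parallel facets.

When the opposite face is a facet, Lemma 5.1 costs an extra point. We recover it by using the inside points of one facet for two purposes.

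**Lemma 5.3** *Let $n\ge2$, and if $n\ge3$ assume Fun$(n-2)$. Let $K\subset\mathbb R^n$ be a convex body for which $F(K,u)$ and $F(K,-u)$ are facets. Then $K$ has a frame of size at most $D_n$ in the direction $u$.*

PROOF. Write $z$ for the last coordinate, and call a vector *horizontal* if $z$ vanishes on it. After a similarity, $u=-e_n$ and the two facets are $F_0\subset\{z=0\}$ and $F_1\subset\{z=1\}$. Regard each facet as a convex body in its hyperplane. Let $b_1$ be a smooth boundary point of $F_1$, with horizontal outer normal $v$. Let $o$ be a relative interior point of $F_0$.

*Step 1: the lower facet.* Within $\{z=0\}$, the body $F_0$ agrees with a solid sample $S_0=(P_0,Q_0)$ of size at most $D_{n-1}$, with $o\in P_0$, such that

$$E(S_0)\cap\{x:\langle v,x-o\rangle\le0\}$$

is bounded. For $n\ge3$ this follows from Lemma 5.1, because $D_{n-2}+3\le D_{n-1}$. For $n=2$, two inside points and one outside point suffice.

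Choose $\theta\in(0,1)$ so small that $Q_1=(1-\theta)Q_0+\theta b_1$ misses $K$. The sample $S_1=(P_0\cup\{b_1\},Q_1)$ is solid in $\mathbb R^n$. We claim that

$$o+\mathbb R_+d\not\subseteq E(S_1)\quad\text{for every horizontal } d\ne0\text{ with }\langle v,d\rangle\le0. \tag{7}$$

Indeed, for some $\lambda>0$, some $q\in Q_0$ lies in the relative interior of $\mathbf{conv}(P_0\cup\{o+\lambda d\})$. Then $(1-\theta)q+\theta b_1$ is interior to $\mathbf{conv}(P_0\cup\{o+\lambda d,b_1\})$.

*Step 2: the upper facet.* Apply Lemma 2.2(i) within $\{z=1\}$. We get a flat sequence $\Delta_k$ at $(b_1,v)$, and sets $P_k'\subset F_1$ of $n-1$ points with $\Delta_k\subseteq\mathbf{conv}\,P_k'$. Put

$$q_k^+=b_1+\delta_kv-\eta_ke_n,\qquad q_k^-=b_1-2\delta_kv+\eta_ke_n,$$

where $0<\eta_k\le\delta_k^2$ is so small that $q_k^+\notin K$. The body $K$ agrees with the solid sample

$$T_k=(P_0\cup P_k',\ Q_1\cup\{q_k^+,q_k^-\}),$$

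whose size is at most $D_{n-1}+n+1=D_n$.

*Step 3: for some $k$, the set $E(T_k)\cap\{z\ge1\}$ is bounded and lies in $\{z<2\}$.* Suppose not. Then there are $x_k\in E(T_k)$ with $z(x_k)\ge1$, such that $z(x_k)\ge2$ or $\|x_k\|\ge k$. By the definition of the envelope, there are unit vectors $a_k^\pm$ with

$$\langle a_k^\pm,x-q_k^\pm\rangle\le0\quad\text{for }x\in P_0\cup\Delta_k\cup\{x_k\}. \tag{8}$$

Pass to a subsequence along which $a_k^\pm\to a^\pm$ and $(x_k-b_1)/\|x_k-b_1\|\to d$. Then $z(d)\ge0$. Since $\|x_k-b_1\|\ge1$ for large $k$, (8) gives $\langle a^\pm,d\rangle\le0$.

Write $a_k^\pm=\gamma_k^\pm v+\xi_k^\pm+\mu_k^\pm e_n$, with $\xi_k^\pm$ orthogonal to $v$ and $e_n$. On $\Delta_k$, (8) reads

$$\rho_k\|\xi_k^+\|+\eta_k\mu_k^+\le2\delta_k\gamma_k^+,\qquad \rho_k\|\xi_k^-\|+\delta_k\gamma_k^-\le\eta_k\mu_k^- . \tag{9}$$

Dividing by $\rho_k$ and by $\delta_k$ in turn, we find that $a^\pm=\gamma^\pm v+\mu^\pm e_n$ with $\gamma^+\ge0\ge\gamma^-$.

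By (8), $\langle a^\pm,b_1-p\rangle\ge0$ for all $p\in\mathbf{conv}\,P_0$. Let $m=b_1-p_0$, where $p_0$ is in the relative interior of $\mathbf{conv}\,P_0$. Then $\langle a^\pm,m\rangle>0$. Indeed, if $\gamma^\pm\ne0$ then $\langle a^\pm,\cdot\rangle$ is not constant on $\mathbf{conv}\,P_0$, and if $\gamma^\pm=0$ then $a^\pm=e_n$.

Write $d=z(d)\,m+d'$ with $d'$ horizontal, and choose the sign for which $\gamma^\pm\langle v,d'\rangle\ge0$. We obtain

$$0\ge\langle a^\pm,d\rangle\ge z(d)\langle a^\pm,m\rangle .$$

Thus $d$ is horizontal, which forces $\|x_k\|\to\infty$. Lemma 2.1(ii), applied to $S_1$, shows that $o+\mathbb R_+d\subseteq E(S_1)$. By (7), $\langle v,d\rangle>0$.

Now $\langle a^+,d\rangle\le0$ implies $\gamma^+=0$, so $a^+=e_n$. For large $k$ we thus have $\mu_k^+>0$. Then (9) gives $\gamma_k^+>0$ and $\|\xi_k^+\|\le2\gamma_k^+\delta_k/\rho_k$. The unit vector $d_k$ pointing from $q_k^+$ to $x_k$ has $z(d_k)>0$ and tends to $d$. Hence, for large $k$,

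$$\langle a_k^+,d_k\rangle\ge\gamma_k^+\big(\langle v,d_k\rangle-2\delta_k/\rho_k\big)>0 .$$

This contradicts (8).

*Step 4: the frame.* Fix $k$ as in Step 3. The set $E(T_k)\cap\{z\ge0\}$ is also bounded. Otherwise Lemma 2.1(ii), with a constant sequence of samples, would give a ray in $E(T_k)$ that starts in $P_k'$ and stays in $\{z\ge1\}$.

Replace one point of $P_k'$ by a nearby point $c\in\mathbf{int}\,K$. By Lemma 2.1(iii), for the resulting solid sample $(P,Q)$ the set $E(P,Q)\cap\{z\ge0\}$ is still bounded and contained in $\{z<2\}$.

Let $b$ be in the relative interior of $\mathbf{conv}\,P_0$. Near $b$, the polytope $\mathbf{conv}\,P$ coincides with $\{z\ge0\}$, so it contains a flat sequence at $(b,u)$. The constant sequence $(P,Q)$ therefore satisfies (F1). It satisfies (F2) by Lemma 2.1(iii). $\square$

## 6. Lower bounds.

### 6.1 Quadratic perturbations.

In the next two lemmas we move a positive definite matrix within linear constraints until it becomes singular. This is the rank reduction step familiar from Barvinok [2] and Pataki [10].

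**Lemma 6.1** *An ellipsoid in $\mathbb R^n$ has no certificate of size less than $D_n$.*

PROOF. Let the ellipsoid $\{f\le0\}$, where $f$ is quadratic with positive definite Hessian, agree with a sample $(P,Q)$ of size less than $D_n$. If $P$ is empty, a distant half-space agrees with the sample. Otherwise take a nonzero polynomial $\varphi$ of degree at most two that vanishes on $P\cup Q$.

If $\varphi$ is affine, the sample lies in a hyperplane. For a normal $d$ of that hyperplane, $\mathbf{conv}\,P+\mathbb Rd$ agrees with the sample.

If $\varphi$ is not affine, then for some real $\tau$ the Hessian of $f+\tau\varphi$ is positive semidefinite and singular. This function is nonincreasing along some nonzero vector in the kernel of its Hessian. So $\{f+\tau\varphi\le0\}$ is an unbounded closed convex set that agrees with the sample. $\square$

**Lemma 6.2** *Let $f$ be a quadratic on $\mathbb R^n$ with positive definite Hessian. Any set of at most $D_n$ comparisons true for $f$ is satisfied by finite convex functions with arbitrarily low infimum.*

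PROOF. If all the comparisons have the form $f(x)>s$, a nonconstant affine function with a large constant term satisfies them. Otherwise single out one comparison $f(p)\le s$. Let $\varphi\ne0$ have degree at most two and vanish at the points of the other comparisons. Choose its sign so that $\varphi(p)\le0$ and $\varphi$ is negative somewhere. Then $f+\tau\varphi$ satisfies all the comparisons for every $\tau\ge0$.

If all these functions are convex, their infima tend to $-\infty$. Otherwise one of them, say $g$, is convex with singular Hessian, and so it is affine along some direction $d$. Take a small $\eta>0$ and then a sufficiently small linear function $\ell$. The function $g-\eta+\ell$ still satisfies the comparisons. We can choose $\ell$ so that the slope along $d$ is nonzero, and then the infimum is $-\infty$. $\square$

### 6.2 The planar case.

Let $(P,Q)$ be a certificate for a convex body. Then

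$$\bigcup_{q\in Q}\mathbf{cone}(q-P)=\mathbb R^n, \tag{10}$$

since for any $d$ outside this union the set $\mathbf{conv}\,P+\mathbb R_+d$ would agree with the sample.

**Lemma 6.3** *A disc in the plane has no certificate of size six or less.*

PROOF. Each cone in (10) is closed and has angle less than $\pi$, so $|Q|\ge3$. If $P$ lies on a line, each cone is either parallel to that line or meets its direction only at the origin. Directions close to the line but not parallel to it are then uncovered. So $|P|=|Q|=3$, and $P$ is the vertex set of a triangle. Enlarging the triangle preserves (10), so we may assume that its vertices lie on the circle.

Each $q\in Q$ lies strictly beyond the line of some side. If two of them lay beyond the same line, their cones would lie in a common open half-plane, apart from the origin. The third cone could not cover the remaining closed half-plane. Hence each $q$ lies beyond exactly one side, and these sides are distinct.

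The angle of $\mathbf{cone}(q-P)$ is then the angle under which $q$ sees its side. Since $q$ is outside the disc, the inscribed angle theorem shows that this is less than $\pi-A$, where $A$ is the opposite angle of the triangle. The three cones have total angle less than $2\pi$, contradicting (10). $\square$

### 6.3 A known inner ball and an oracle for the recession cone.

The algorithm of [3] is given a ball contained in $K$ and a membership oracle for the recession cone. Moreover, its bound for unbounded inputs requires a recession cone of positive width. With all of these advantages, and an inner ball of radius $1/5$, the lower bound for the unit ball drops by at most one point.

**Theorem 6.1** *Let $n\ge2$. Suppose $B(0,1)$ agrees with a sample $(P,Q)$ of size at most $D_n-2$, and let $Z$ be a finite set of nonzero vectors. Then some closed convex set $L\supseteq B(0,1/5)$ agrees with the sample and has a recession cone that has nonempty interior and misses $Z$.*

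PROOF. For each nonzero sample point $x$, write $\hat x=x/\|x\|$. There is a nonzero polynomial $\langle x,Ax\rangle+\langle v,x\rangle$, with $A$ symmetric, that vanishes at all the $\hat x$. Scale it so that $\max\{\|A\|,\|v\|/4\}=1$, where $\|A\|$ is the operator norm. Choose its sign so that $-\|A\|$ is an eigenvalue of $A$.

Put $M=I+A$, so that $0\preceq M\preceq2I$. The convex function

$$G(x)=\langle x,Mx\rangle+\langle v,x\rangle-1$$

vanishes at every $\hat x$. It is negative on $B(0,1/5)$, since $2/25+4/5<1$. Hence $G\le0$ on $L_0=\mathbf{conv}(P\cup B(0,1/5))$.

For $q\in Q$, let $a_q=\nabla G(\hat q)=2M\hat q+v$. The half-space $\{x:\langle a_q,x-\hat q\rangle\le0\}$ contains $L_0$. It excludes $q$, because $\|q\|>1$ and $\langle a_q,\hat q\rangle\ge G(\hat q)-G(0)=1$.

These half-spaces have a common recession direction $d\neq0$. If $\|A\|=1$, take $d\in\ker M$ with $\langle v,d\rangle\le0$. If $\|v\|=4$, take $d=-v$ and use $\|2M\hat q\|\le4$.

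Thus $d$ lies in none of the closed cones $\mathbf{cone}(q-L_0)$, so the complement of their union is open and nonempty. Choose a closed convex cone $C$ with nonempty interior that misses $Z$ and, apart from the origin, lies in this complement. Then $L=L_0+C$ has the required properties. $\square$

### 6.4 Comparison with probabilistic certificates.

For the ball, the quadratic cost disappears once errors are allowed. The following is a randomized certificate in the sense of Aaronson [1].

**Lemma 6.4** *For every $\delta>0$ there is a random sample of size at most $2n+2$ with which $B(0,1)$ always agrees, and with which any fixed unbounded closed convex set agrees with probability at most $\delta$.*

PROOF. Fix a unit vector $u$ and $\epsilon>0$. Apply Lemma 2.2 at the boundary points $u$ and $-u$, using $n$ inside points and one outside point at each. For large $k$, every agreeing convex set lies in two half-spaces whose unit normals are within $\epsilon$ of $u$ and $-u$. Each of its unit recession directions $d$ therefore satisfies $|\langle u,d\rangle|\le\epsilon$. Now rotate the sample uniformly at random. For a fixed $d$, the probability of this inequality tends to zero with $\epsilon$. $\square$

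## 7. Proof of Theorems 3.1 and 3.2.

We first verify Frame$(1)$. By symmetry, let $K=[b-w,b]$ and $u=1$. Take $c=b-w/2$, $P_k=\{c,b-\delta_k\}$ and $Q=\{b-3w/2\}$, where $0<\delta_k<w/2$ and $\delta_k\to0$. The envelope is $[b-3w/2,\infty)$, so this is a frame of size $3=D_1$.

Lemmas 4.1 and 4.2 derive Set$(n)$ and Fun$(n)$ from Frame$(n)$. Lemmas 5.2 and 5.3 derive Frame$(n)$ from the statements in lower dimensions. So all three statements hold for every $n$.

Theorem 3.1(i) follows from Set$(n)$. Part (ii) follows from Lemmas 6.1 and 6.3, part (i), and affine invariance. A finite convex function with a nonempty bounded set of minimizers is coercive [12, Corollary 8.7.1]. Hence Theorem 3.2 follows from Fun$(n)$ and Lemma 6.2.

It remains to prove Theorem 3.1(iii), whose statement is invariant under invertible linear maps. By Minkowski's inclusion and John's theorem for $K\cap(-K)$, we may assume that

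$$B(0,1)\subseteq K\subseteq B(0,n^{3/2}).$$

These bodies form a compact family in the Hausdorff metric. For each of them, take a sample from Set$(n)$ and move its inside points slightly into $\mathbf{int}\,K$. By Lemma 2.1(iii), the envelope stays bounded. For some $\lambda>1$, this sample satisfies the three requirements for all bodies in a neighbourhood of $K$. Cover the family by finitely many such neighbourhoods, and let $\lambda_n$ be the largest of the corresponding values of $\lambda$. $\square$

## 8. Conclusions.

A membership oracle admits exact certificates of boundedness, and the counterpart of Steinitz's $2n$ is $(n+1)(n+2)/2$ up to one point. Ellipsoids are within one point of being the hardest bodies. For global lower bounds on convex functions with a unique minimizer, the worst case is exactly $D_n+1$ comparisons, and quadratics attain it.

Two questions remain open. First, for $n\ge3$ we have not decided whether $\max_KN(K)$ equals $D_n$ or $D_n+1$. The planar case suggests the second value. Second, our construction uses knowledge of $K$ and several limiting arguments. It gives neither an efficient way to find the certificate nor an estimate of $\lambda_n$. It would be interesting to know whether $(1/2+o(1))n^2$ points suffice with $\lambda_n$ polynomial in $n$.
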